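\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\H{{\cal H}}
\def\T{{\cal T}}
\def\F{{\cal F}}
\def\K{{\cal K}}
\def\ve{\varepsilon}
\def\res{\,\llcorner\,}
\def\v{\vskip 1em}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\endproof{\hfill$\Box$\v}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{conjecture}{Conjecture}[section]

\begin{document}

\title{\bf On the Critical Perimeter for a Class of Set Motion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set in $\R^n$, $n\geq 2$, expands with unit speed, while a control removes a volume $M$ per unit time. We ask how much perimeter an initial set of vanishing volume needs in order to survive, and show that the threshold is $P_*=nM/(n-1)$. Below the threshold we find the largest possible eradication time, to leading order as the volume tends to zero. It is attained by unions of equal balls. The value function is proved to be continuous along ${\bf L}^1$ convergent sequences which lose less than $P_*$ of perimeter, provided that the limit set has perimeter less than $M$, or that $M$ avoids a countable set depending on the limit. The constant $P_*$ is optimal for every limit set.
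\end{abstract}

\section{Introduction}

In the model of pest control introduced in \cite{BCS1,BCS2} and surveyed in \cite{B}, the infested region is a moving set $\Omega(t)$. We take $\Omega(t)\subset\R^n$, with $n\geq 2$. If its boundary has inward normal speed $\beta$, the {\bf control effort} is required to satisfy
\bel{EM}
\int_{\partial\Omega(t)}\max\{0,\,1+\beta(t,x)\}\,d\H^{n-1}~\leq~M .
\eeq
Thus it costs nothing to let the set expand with unit speed, while keeping it at rest takes an effort equal to its perimeter. We write $|A|$ for the Lebesgue measure of $A$ and $P(A)$ for its perimeter. Initial sets are always bounded, with finite perimeter, and $\F_\kappa$ is the family of those with $P(A)\leq\kappa$. Two problems will be considered.
\begin{itemize}
\item[{\bf (MTP)}] {\bf Minimum Time Problem.} {\it Steer a set $A$ to the empty set as quickly as possible, subject to (\ref{EM}).}
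\item[{\bf (OP)}] {\bf Optimization Problem.} {\it For fixed $T>0$ and $\gamma\geq 0$, minimize
$$J(\Omega)~\doteq~\gamma\int_0^T|\Omega(t)|\,dt+|\Omega(T)|$$
over the motions which start from $A$ and satisfy (\ref{EM}).}
\end{itemize}
The corresponding infima are the {\bf minimum time} $\T_M(A)\in[0,+\infty]$ and the {\bf value function} $V_M(A)$.

Their dependence on $A$, in the distance $|A\,\Delta\,A'|$, was studied for $n=2$ by Bressan, Chiri and Marchini \cite{BCM}. According to their Proposition~2.1, $V_M$ is Lipschitz continuous on $\F_\kappa$ if $\kappa<M/2$. On the other hand, for $\kappa=2\pi>2M$ they construct a union of many small discs, with arbitrarily small area, which cannot be eradicated. This example suggests a question.
\begin{itemize}
\item[{\bf (Q)}] {\it How much perimeter must a contamination of vanishing volume have, in order to survive? Can some shape do better than a cloud of equal balls?}
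\end{itemize}
Cutting $A$ with a moving half space gives the elementary bound
\bel{old}
\T_M(A)~\leq~{|A|\over M-P(A)}\qquad\hbox{if}~~P(A)<M .
\eeq
When $P(A)>M$, however, the control cannot even keep $A$ at rest.

We show that the answer to {\bf (Q)} is given by the {\bf critical perimeter}
\bel{Pstar}
P_*~\doteq~{n\over n-1}\,M .
\eeq
For $0<q<1$ define
\bel{gPsi}
g(q)\doteq(1-q)^{-1/(n-1)}-1,\qquad\qquad \Psi(q)\doteq{(n-1)\,g(q)\over q}\,.
\eeq
Since $g$ is convex, $\Psi$ is increasing, with $\Psi(0+)=1$. For every $0<\kappa<P_*$ we prove that
\bel{main}
\lim_{\ve\to0}~\sup\left\{{\T_M(A)\over|A|}\,;~A\in\F_\kappa,~0<|A|\leq\ve\right\}
~=~{1\over M}\,\Psi\Big({\kappa\over P_*}\Big),
\eeq
and that equal balls are asymptotically extremal. In the plane the right hand side is $1/(M-\kappa/2)$. For small sets, therefore, only half of the perimeter in (\ref{old}) has to be paid for. No regularity of $A$ is assumed.

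The same constant governs the continuity of $V_M$ and $\T_M$.
\begin{itemize}
\item Restricted to $\F_\kappa$, both functions are continuous at the empty set if and only if $\kappa<P_*$. For uniformly bounded sequences the condition becomes $\kappa\leq P_*$. In particular, the range $\kappa>2M$ of the example in \cite{BCM} is optimal.
\item Let $A_k\to A$, with $\limsup P(A_k)<P(A)+P_*$. Then the values converge if $P(A)<M$. For a general $A$, they converge if $M$ lies outside a countable set depending on $A$. We do not know whether exceptional values of $M$ occur. For every $A$, a loss of perimeter equal to $P_*$ can force $V_M(A_k)\to+\infty$.
\item Both functions are Lipschitz continuous on $\F_\kappa$ if $\kappa<M$. For $\T_M$ this range is optimal.
\end{itemize}

Our strategy removes the most curved parts of the set first, as in the solution of the planar convex case by Bianchini, Bressan and Chiri \cite{BBC}. Here curvature is understood in the variational sense of \cite{BGT}. The main difficulty is to bound, with the exact constant, the growth of the parts which are still waiting.

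Section~\ref{s2} collects basic facts on admissible motions. The growth bound is proved in Section~\ref{s3}, and the strategy is constructed in Section~\ref{s4}. Section~\ref{s5} contains the continuity results, and Section~\ref{s6} the matching lower bounds. An elementary recursion is estimated in the Appendix.

\section{Admissible motions}
\label{s2}

We use the weak formulation of \cite{BCS2,BCM}, and refer to \cite{AFP,M} for sets of finite perimeter. Inclusions between such sets are meant up to null sets. We write $E^{(0)},E^{(1)}$ for the points where $E$ has density $0$ or $1$, and $\omega$ for the volume of the unit ball.

A {\bf motion} on $[a,b]$ is a set $\Omega\subset\,]a,b[\,\times\R^n$ with finite measure and finite perimeter. Its sections $\Omega(t)$ have one-sided limits $\Omega(t\pm)$ in ${\bf L}^1$. If $\nu=(\nu_0,\nu')\in\R\times\R^n$ is the inner unit normal, the {\bf effort measure} on $]a,b[\,\times\R^n$ is
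$$\mu_\Omega\doteq L(\nu)\,\H^n\res\partial^*\Omega,\qquad\qquad L(\nu)\doteq\max\{0,\,|\nu'|-\nu_0\}.$$

\begin{definition}
A motion is {\bf $M$-admissible} if $\mu_\Omega(]s,t[\,\times\R^n)\leq M(t-s)$ for all $s<t$. It {\bf starts from} $A$ if $A\subseteq\Omega(a+)$. If in addition $\Omega(b-)\subseteq B$, we say that it {\bf steers $A$ to $B$} with effort $M$.
\end{definition}

In {\bf (OP)} the terminal set is $\Omega(T-)$. A sudden enlargement of the set has zero cost, so steering motions can be concatenated.

Let $\Omega[s,t]$ be the set of all $x$ such that $(\sigma,x)\in\Omega$ for a.e.~$\sigma\in\,]s,t[$. Since $-\nu_0\leq L(\nu)$ and $|\nu'|\leq\nu_0+L(\nu)$, slicing gives
\bel{loss}
|\Omega(s+)\setminus\Omega(t-)|~\leq~|\Omega(s+)\setminus\Omega[s,t]|~\leq~\mu_\Omega(]s,t[\,\times\R^n),
\eeq
\bel{bal}
|\Omega(t-)|-|\Omega(s+)|~\geq~\int_s^tP(\Omega(\sigma))\,d\sigma-\mu_\Omega(]s,t[\,\times\R^n).
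\eeq
For a shrinking motion (\ref{bal}) is an equality. Since intersecting with a half space does not increase the perimeter, this yields (\ref{old}).

If $\Omega$ is $M$-admissible and $n\omega^{1/n}\ell^{1-1/n}\geq M$, then
\bel{bar}
|\Omega(s+)|\geq\ell\qquad\Longrightarrow\qquad|\Omega(t-)|\geq\ell\quad\hbox{for all}~t>s.
\eeq
Indeed, by (\ref{bal}) and the isoperimetric inequality, $y(t)=(\ell-|\Omega(t)|)^+$ satisfies $y'\leq Cy$ in the sense of distributions.

By Theorem~16.3 in \cite{M}, for sets of locally finite perimeter in $]a,b[\,\times\R^n$ one has
\bel{cup}
\mu_{E\cup F}=\mu_E\res F^{(0)}+\mu_F\res E^{(0)}+\mu_E\res\{\nu_E=\nu_F\}.
\eeq
The same formula holds for $E\cap F$, with density $1$ in place of density $0$.

For a compact set $K$, define its {\bf free expansion} by
$$K^t\doteq\{x\,;~d(x,K)\leq t\},\qquad\qquad\K\doteq\{(t,x)\,;~t>0,~x\in K^t\},$$
with $\emptyset^t=\emptyset$. The sets $\{d(\cdot,K)=t\}$, $t>0$, have measure zero. Since $|\nabla d(\cdot,K)|=1$ a.e.~outside $K$, we have
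\bel{cone}
\mu_\K=0,\qquad\qquad\mu_{E\cap\K}\leq\mu_E\res\K .
\eeq

\begin{remark}{\rm
In \cite{BCM} the initial condition is the equality $\Omega(0+)=A$. If $|\partial A|=0$, and in particular if $\H^{n-1}(\partial A)<\infty$, this leads to the same $V_M(A)$ and $\T_M(A)$. By (\ref{cone}), it suffices to intersect each motion with the free expansion of $\overline A$.}
\end{remark}

The next compactness argument follows \cite{BCS2} and Section~5 of \cite{BMS}.

\begin{lemma}\label{l:comp}
Let $\Omega_k$ be motions on $[a,b]$ with $\sup_k|\Omega_k(b-)|<\infty$. Assume that, for some $\ve_k\to0$ and all $s<t$,
$$|A\setminus\Omega_k(a+)|\leq\ve_k,\qquad\quad\mu_{\Omega_k}(]s,t[\,\times\R^n)\leq M(t-s)+\ve_k .$$
Then a subsequence converges in ${\bf L}^1_{loc}$ to an $M$-admissible motion $\Omega$ starting from $A$. Along it, $|\Omega(b-)\setminus B|\leq\liminf|\Omega_k(b-)\setminus B|$ for every measurable set $B$.
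\end{lemma}

{\bf Proof.} By (\ref{loss}) the volumes $|\Omega_k(t)|$ are uniformly bounded. Hence so are the integrals of $\nu_0$ over $\partial^*\Omega_k$. Since $|\nu_0|+|\nu'|\leq2\nu_0+3L(\nu)$, the perimeters are bounded as well. We extract a subsequence such that $\Omega_k\to\Omega$, and $\Omega_k(t)\to\Omega(t)$ for a.e.~$t$, in ${\bf L}^1_{loc}$. As $L$ is convex, Reshetnyak's lower semicontinuity theorem shows that $\Omega$ is $M$-admissible. For a.e.~$t$, (\ref{loss}) and Fatou's lemma give
$$|A\setminus\Omega(t)|\leq M(t-a),\qquad|\Omega(t)\setminus B|\leq\liminf_k|\Omega_k(b-)\setminus B|+M(b-t).$$
We conclude by letting $t\to a$ and $t\to b$, respectively. \endproof

In particular, $V_M$ and $\T_M$ are lower semicontinuous. They are nondecreasing in $A$ and nonincreasing in $M$.

\section{Free expansion of a thick set}
\label{s3}

\begin{definition}
Let $r>0$. A bounded set $K$ of finite perimeter is {\bf $r$-thick} if
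\bel{thick}
P(K)~\leq~P(F)+{n\over r}\,|K\setminus F|\qquad\hbox{for all}~F\subseteq K .
\eeq
\end{definition}

Take $F=K\setminus B(x,\rho)$ and set $f(\rho)=|K\cap B(x,\rho)|$. By (\ref{thick}) and the isoperimetric inequality,
$n\omega^{1/n}f^{1-1/n}\leq2f'+nf/r$ for a.e.~$\rho$. Hence $K$ has positive lower density at every point of the support of ${\bf 1}_K$, and differs from this support by a null set. We always identify a thick set with its support, which is compact.

A ball of radius $r$ is $r$-thick. The next result says that no $r$-thick set grows at a faster relative rate than this ball, even locally.

\begin{proposition}\label{p:abp}
Let $K$ be $r$-thick and let $0\leq s<t$. For every compact set $Y\subseteq K^t$,
\bel{abp}
{|Y|\over(r+t)^n}~\leq~{|K^s\cap Y^{t-s}|\over(r+s)^n}\,.
\eeq
\end{proposition}

For unions of balls of radius $r$, the monotonicity of $|K^t|/(r+t)^n$ goes back to Kneser \cite{K}. A thick set need not contain any such ball. Nor can one appeal to the concavity of $|K^t|^{1/n}$, which fails for general compact sets \cite{FM}. We shall instead construct a graph over $K$ with an upper bound on its mean curvature, in the spirit of Giusti \cite{Gi}. To this graph we apply the Jacobian estimate of Heintze and Karcher \cite{HK}, in the contact set form of the Alexandrov--Bakelman--Pucci method \cite{C,S}.
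\v
{\bf Proof.} {\bf 1.} By inner approximation, we can assume that $Y\neq\emptyset$ and $d(y,K)<t$ on $Y$. Fix $h>n/r$. For $\ell>0$, let $S\subset\R^{n+1}$ minimize $P(S)-h|S|$ among the subsets of $K\times[0,\ell]$. This set is thick in $\R^{n+1}$, so we take it to be equal to its support. Applying (\ref{thick}) to the horizontal sections $S_z$, we find
$$P(S)-h|S|~\geq~\ell\bigl(P(K)-h|K|\bigr)+\Big(h-{n\over r}\Big)\int_0^\ell|K\setminus S_z|\,dz .$$
On the whole cylinder the functional equals $\ell(P(K)-h|K|)+2|K|$. Hence the projection $D$ of $S$ on $\R^n$ satisfies
$$|K\setminus D|~\leq~{2|K|\over\ell\,(h-n/r)}\,.$$
Since $K$ is the support of ${\bf 1}_K$, it follows that $D\to K$ in the Hausdorff distance as $\ell\to\infty$. We fix $\ell$ so large that $d(y,D)<t$ for all $y\in Y$.
\v
{\bf 2.} Write $H[\phi]\doteq-{\rm div}\bigl(\nabla\phi/\sqrt{1+|\nabla\phi|^2}\bigr)$. Let $\phi$ be ${\cal C}^2$ near $x_0$, with $(x_0,\phi(x_0))\in S$, and assume that $z\leq\phi(x)$ for all $(x,z)\in S$ with $x$ near $x_0$. We claim that $H[\phi](x_0)\leq h$.

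If not, for small $\eta,\rho>0$ the function $\psi=\phi+\eta|x-x_0|^2$ satisfies $H[\psi]>h$ on $B(x_0,\rho)$. For $0<\delta<\eta\rho^2$ let
$$G\doteq\{(x,z)\,;~|x-x_0|<\rho,~z>\psi(x)-\delta\}.$$
The set $S\cap G$ has positive measure and stays away from $\{|x-x_0|=\rho\}$. The unit vector field $(-\nabla\psi,1)/\sqrt{1+|\nabla\psi|^2}$ has divergence $H[\psi]$. Integrating over $S\cap G$, for a.e.~$\delta$ we obtain
$$h\,|S\cap G|~<~P(S;G)-\H^n(S^{(1)}\cap\partial G)~=~P(S)-P(S\setminus G).$$
This contradicts the minimality of $S$.
\v
{\bf 3.} For $\ve>0$ consider the semiconvex function
$$u(x)\doteq\max_{(x',z)\in S}\Big\{z-{|x-x'|^2\over2\ve}\Big\},\qquad x\in\R^n.$$
If a ${\cal C}^2$ function touches $u$ from above at $x$, a translate of its graph touches $S$ as in step {\bf 2}, at a point $(x',z)$ where the maximum is attained. Therefore $H[u]\leq h$ wherever $u$ is twice differentiable. By Alexandrov's theorem, this is the case almost everywhere.

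Let $\Gamma$ be the compact set of all points $x$ which, for some $y\in Y$, maximize
$$u(x)+\sqrt{t^2-|x-y|^2}\qquad\hbox{over}~~|x-y|\leq t.$$
Since $u$ is Lipschitz on bounded sets, at these points $|x-y|$ is bounded away from $t$. Thus at each $x\in\Gamma$ the function $u$ is touched from both sides by functions with uniformly bounded second derivatives. It follows that $\nabla u$ exists on $\Gamma$ and is Lipschitz continuous there. Moreover,
$$y=x+tZ(x),\qquad\qquad Z\doteq-{\nabla u\over\sqrt{1+|\nabla u|^2}}\,.$$
The ball $B(y,t)$ contains a point of $D$, where $u\geq0$. Hence $-t\leq u(x)\leq\ell-d(x,K)^2/(2\ve)$ on $\Gamma$, and so
\bel{GK}
\Gamma\subseteq K^\eta,\qquad\qquad\eta\doteq\sqrt{2\ve(\ell+t)} .
\eeq

{\bf 4.} At a.e.~$x\in\Gamma$ one has $DZ=-Q\,D^2u$, where $Q=(I-Z\otimes Z)/\sqrt{1+|\nabla u|^2}$ is symmetric and positive definite. Therefore $DZ$ has real eigenvalues $k_1,\dots,k_n$, with $\sum_ik_i=H[u]\leq h$. The lower hemisphere $\phi$ which touches $u$ at $x$ satisfies $Q\,D^2\phi=I/t$ and $D^2\phi\geq D^2u$. Hence $k_i\geq-1/t$.

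On $[-1/t,+\infty[$ the function $k\mapsto(1+tk)/(1+sk)$ is nonnegative, increasing and concave. The arithmetic-geometric mean inequality and Jensen's inequality yield
\bel{jac}
\prod_i(1+tk_i)~\leq~\Big({n+th\over n+sh}\Big)^n\prod_i(1+sk_i).
\eeq

{\bf 5.} Set $X_\sigma(x)\doteq x+\sigma Z(x)$ for $x\in\Gamma$. Then $X_t(\Gamma)=Y$, while $X_s(\Gamma)\subseteq K^{s+\eta}\cap Y^{t-s}$ by (\ref{GK}).

The map $X_s$ is one-to-one. Indeed, for $s>0$, the ball of radius $s$ tangent from above to the graph of $u$ at $(x,u(x))$ lies inside the tangent ball of radius $t$, so it meets the graph at no other point. This means that $x$ is the unique maximizer of $u+\sqrt{s^2-|\cdot-X_s(x)|^2}$.

By the area formula and (\ref{jac}),
$$|Y|~\leq~\int_\Gamma\prod_i(1+tk_i)\,dx~\leq~\Big({n+th\over n+sh}\Big)^n\,|K^{s+\eta}\cap Y^{t-s}| .$$
Letting $\ve\to0$ and then $h\to n/r$, we obtain (\ref{abp}). \endproof

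We can now estimate how far a controlled motion falls behind a free expansion.

\begin{lemma}\label{l:mon}
Let $K$ be $r$-thick, and let $\Omega$ be a motion on $[a,b]$, with $a\geq0$. Then
\bel{mon}
{|K^b\setminus\Omega(b-)|\over(r+b)^n}~\leq~{|K^a\setminus\Omega(a+)|\over(r+a)^n}+\int_\K{d\mu_\Omega(t,x)\over(r+t)^n}\,.
\eeq
\end{lemma}

{\bf Proof.} For a smooth $f\geq0$, consider the continuous function $I(t)\doteq(r+t)^{-n}\int_{K^t}f(t,x)\,dx$. Apply (\ref{abp}) to $Y=K^t\cap\{f(t,\cdot)\geq\lambda\}$ and integrate over $\lambda>0$. This gives
$$I(t)~\leq~(r+s)^{-n}\int_{K^s}\max_{|y-x|\leq t-s}f(t,y)\,dx .$$
Hence the upper right Dini derivative of $I$ at $s$ is at most $(r+s)^{-n}\int_{K^s}(f_t+|\nabla_xf|)\,dx$.

We integrate this inequality over $[a',b']\subset\,]a,b[$, choosing $f=1-{\bf 1}_\Omega*\varphi_\ve$, where $\varphi_\ve$ is a mollifier in $(t,x)$. By the convexity of $L$ we have $f_t+|\nabla_xf|\leq\mu_\Omega*\varphi_\ve$. Since $\K\cap\{a'\leq t\leq b'\}$ is compact, letting $\ve\to0$ we obtain (\ref{mon}) on $[a',b']$, for a.e.~$a',b'$. Finally we let $a'\to a$ and $b'\to b$. \endproof

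Taking $s=0$ and $Y=K^t$ in (\ref{abp}), and $\Omega(t)\equiv K$ in (\ref{mon}), we see that every $r$-thick set satisfies
\bel{grow}
|K^t|\leq\Big(1+{t\over r}\Big)^n|K|,\qquad\qquad|K^t\setminus K|\leq\Big(1+{t\over r}\Big)^n\,t\,P(K).
\eeq

\section{An upper bound on the minimum time}
\label{s4}

To remove a set of small volume, we shall sweep it by surfaces of small area. The following construction is the codimension one case of Guth's argument in \cite{Gu}.

\begin{lemma}\label{l:sweep}
Let $U$ be a bounded Borel set with $|U|\leq\Lambda$, where $\Lambda>0$. There is an increasing family of finite unions of boxes $W(\sigma)$, $\sigma\in[0,1]$, continuous in ${\bf L}^1$, such that $W(0)=\emptyset$, $W(1)\supseteq U$, and
$$\H^{n-1}(U\cap\partial W(\sigma))~\leq~(n+1)\Lambda^{1-1/n}\qquad\hbox{for all}~\sigma.$$
\end{lemma}

{\bf Proof.} Consider a cubic grid with mesh $R=\Lambda^{1/n}$. Averaging over translations, we can place it so that its hyperplanes meet $U$ in a set of $\H^{n-1}$ measure at most $n\Lambda/R$. Then we fill the cubes which meet $U$ one at a time, by moving a face. This face has area $R^{n-1}$. \endproof

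The next lemma shows how to catch up with a given motion, using some extra effort.

\begin{lemma}\label{l:catch}
Let $K$ be $r$-thick, and let $\Omega$ be an $M_0$-admissible motion on $[a,b]$, with $a,M_0\geq0$. Assume that $m,\Lambda>0$ satisfy
\bel{catch}
{|K^a\setminus\Omega(a+)|\over(r+a)^n}\leq m\int_a^b{dt\over(r+t)^n}\,,\qquad\quad|K^b\setminus\Omega(a+)|+M_0(b-a)\leq\Lambda .
\eeq
Then $K^a$ can be steered to $\Omega(b-)$ during $[a,b]$, with effort
$$M_1\doteq M_0+m+2(n+1)\Lambda^{1-1/n}.$$
\end{lemma}

{\bf Proof.} {\bf 1.} Let $U\doteq K^b\setminus\Omega[a,b]^{(1)}$. By (\ref{loss}) we have $|U|\leq\Lambda$. Moreover, every point $(t,x)\in\K\cap\Omega^{(0)}$ with $a<t<b$ has $x\in U$.

Given $N\geq1$, set $\tau=(b-a)/N$, $t_j=a+j\tau$ and $\theta_j=(r+t_j)^n$. We shall choose sets $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_N$ in the family of Lemma~\ref{l:sweep}, and define
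$$\Omega_N(t)\doteq K^t\cap\bigl(\Omega(t)\cup W_j^c\bigr),\qquad t_j<t<t_{j+1}.$$
Thus $\Omega_N$ follows $\Omega$ in the region already swept, and expands freely elsewhere.

Regard $W_j$ as a set at rest, and let $\K_j\doteq\K\cap\{t_j<t<t_{j+1}\}$. Put
$$\alpha_j\doteq\mu_{\Omega\cup W_j^c}(\K_j),\qquad\qquad\beta_j\doteq\mu_{\Omega\cup W_j}(\K_j).$$
We expand both terms by (\ref{cup}). The four restrictions of $\mu_\Omega$ which appear are to disjoint sets. Each of the two remaining terms is at most $\tau\,\H^{n-1}(U\cap\partial W_j)$. Therefore
\bel{ab}
\alpha_j+\beta_j+m\tau~\leq~M_1\tau .
\eeq

{\bf 2.} With the convention $\Omega(a-)=\Omega(a+)$, define
$$d_j\doteq\bigl|K^{t_j}\setminus(\Omega(t_j-)\cup W_j)\bigr|,\qquad d_j^*\doteq\bigl|K^{t_{j+1}}\setminus(\Omega(t_{j+1}-)\cup W_j)\bigr| .$$
Given $W_j$, by continuity we can choose $W_{j+1}$ so that
$$d_{j+1}=(d_j^*-\beta_j-m\tau)^+.$$
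Admissibility implies $\Omega(t_j-)\subseteq\Omega(t_j+)$. Hence Lemma~\ref{l:mon}, applied to $\Omega\cup W_j$, gives $d_j^*/\theta_{j+1}\leq(d_j+\beta_j)/\theta_j$. Since $\beta_j\leq M_1\tau$, for some $C$ independent of $N$ we obtain
$${d_{j+1}\over\theta_{j+1}}~\leq~\left({d_j\over\theta_j}-m\int_{t_j}^{t_{j+1}}{dt\over(r+t)^n}+C\tau^2\right)^+ .$$
By (\ref{catch}) and induction, $d_j/\theta_j\leq m\int_{t_j}^b(r+t)^{-n}dt+Cj\tau^2$. In particular,
$$|\Omega_N(b-)\setminus\Omega(b-)|~=~d_{N-1}^*~\leq~d_N+M_1\tau~=~O(\tau).$$

{\bf 3.} By (\ref{cone}), the effort spent by $\Omega_N$ during $]t_j,t_{j+1}[$ is at most $\alpha_j$. The effort concentrated at time $t_{j+1}$ is the volume removed at that time, which is at most $d_j^*-d_{j+1}\leq\beta_j+m\tau$. By (\ref{ab}), for all $s<t$,
$$\mu_{\Omega_N}(]s,t[\,\times\R^n)~\leq~M_1(t-s+2\tau).$$
Since $\Omega_N(a+)=K^a$, the result follows from Lemma~\ref{l:comp} with $B=\Omega(b-)$. \endproof

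Next, we decompose an arbitrary initial set $A$ into layers, as in \cite{BGT}. For $\rho>0$, let $K_\rho=K_\rho(A)$ be a minimizer of
$$P(F)-{n\over\rho}|F|,\qquad F\subseteq A.$$
This set is $\rho$-thick. By the isoperimetric inequality, it is empty if $\omega\rho^n>|A|$. For $\rho<\rho'$, the inequality $P(E\cup F)+P(E\cap F)\leq P(E)+P(F)$ implies $K_{\rho'}\subseteq K_\rho$. Minimality also gives
\bel{lay}
{n\over\rho}|A\setminus K_\rho|\leq P(A)-P(K_\rho),\qquad\quad{n\over\rho'}|K_\rho\setminus K_{\rho'}|\leq P(K_\rho)-P(K_{\rho'}).
\eeq

\begin{lemma}\label{l:peel}
Assume that $v\doteq|A\setminus K_\rho|>0$, and let $m>0$ and $0<q<1$ satisfy
$${n-1\over n}\bigl(P(A)-P(K_\rho)\bigr)~<~q\,m .$$
Set $b\doteq\Psi(q)\,v/m$. Then $A$ can be steered to $(K_\rho)^b$ during $[0,b]$, with effort
\bel{eff}
m+{2(n+1)\over1-q}\,\bigl(\min\{|A|,\,v+bP(A)\}\bigr)^{1-1/n}.
\eeq
\end{lemma}

{\bf Proof.} {\bf 1.} For $\lambda>1$ and $N\geq1$, set
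$$r_j=\rho\lambda^{j-N},\qquad E_j=K_{r_j},\qquad v_j=|E_j\setminus E_{j+1}|.$$
By (\ref{lay}), we can fix $\lambda$ so close to $1$ that, for every $N$,
\bel{sum}
(n-1)\sum_{j=0}^{N-1}{v_j\over r_j}~\leq~q\,m .
\eeq
Define the times $t_j$ by
\bel{rec}
t_0=0,\qquad\qquad m\int_{t_j}^{t_{j+1}}\Big(1+{t\over r_j}\Big)^{-n}dt=v_j .
\eeq
As shown in the Appendix, these times are finite and satisfy
\bel{tj}
t_{j+1}\leq r_j\,g(q),\qquad\qquad t_N\leq{\Psi(q)\over m}\sum_{j=0}^{N-1}v_j\leq b .
\eeq

{\bf 2.} When $v_j>0$, we apply Lemma~\ref{l:catch} on $[t_j,t_{j+1}]$, with $K=E_j$, $\Omega(t)=E_{j+1}^t$ and $M_0=0$. By Lemma~\ref{l:mon},
$${|E_j^{t_j}\setminus E_{j+1}^{t_j}|\over(r_j+t_j)^n}~\leq~{v_j\over r_j^n}\,,$$
so the first condition in (\ref{catch}) follows from (\ref{rec}). By (\ref{grow}) and (\ref{tj}), the second one holds with
$$\Lambda=(1+g(q))^n\min\{|A|,\,v+bP(A)\}.$$
Since $(1+g(q))^{n-1}=1/(1-q)$, the set $E_j^{t_j}$ can be steered to $E_{j+1}^{t_{j+1}}$ with the effort (\ref{eff}).
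\v
{\bf 3.} We concatenate these motions, and let the set expand freely during $[t_N,b]$. This steers $E_0$ to $(K_\rho)^b$. As $N\to\infty$ we have $|A\setminus E_0|\leq r_0P(A)/n\to0$, and Lemma~\ref{l:comp} completes the proof. \endproof

\begin{theorem}\label{t:time}
Let $A\subset\R^n$ be a bounded set with finite perimeter and positive measure. Set
$$p\doteq{n-1\over n}P(A),\qquad\qquad c\doteq2(n+1)|A|^{1-1/n}.$$
If $\sqrt p+\sqrt c<\sqrt M$, then $A$ can be eradicated. More precisely,
\bel{Tb}
\T_M(A)~\leq~{|A|\over m}\,\Psi\Big({p\over m}\Big)\qquad\hbox{whenever}\quad m>p\quad\hbox{and}\quad m+{c\,m\over m-p}<M .
\eeq
\end{theorem}

{\bf Proof.} Apply Lemma~\ref{l:peel} with $\rho$ so large that $K_\rho=\emptyset$, and let $q$ decrease to $p/m$. This gives (\ref{Tb}). The minimum of $m+cm/(m-p)$ over $m>p$ is $(\sqrt p+\sqrt c)^2$. \endproof

\section{Continuity of the value function}
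\label{s5}

Given a set $A'$ close to $A$, we first remove its thin layers, and then catch up with a motion starting from $A$.

\begin{proposition}\label{p:tr}
Given $0\leq M_0<M$, $0\leq\delta<P_*$ and $\kappa>0$, there exist $C,d_0>0$ with the following property. Let $0<d\leq d_0$, and let $\Omega$ be an $M_0$-admissible motion on $[0,Cd]$ starting from $A$. Assume that $A'\in\F_\kappa$, $|A'\setminus A|\leq d$, and
\bel{def}
P(A')\leq P(F)+\delta\qquad\hbox{for all}~F\subseteq A'~\hbox{with}~|A'\setminus F|\leq Cd .
\eeq
Then, for some $0<\rho\leq Cd$, the set $A'$ can be steered to $\Omega(\rho-)$ during $[0,\rho]$, with effort $M$.
\end{proposition}

{\bf Proof.} {\bf 1.} Fix $0<m<M$ and $0<q<1$ with $(n-1)\delta/n<qm$. Define
$$m'\doteq{M-M_0\over2},\qquad c_0\doteq{\kappa\Psi(q)\over m},\qquad c_1\doteq1+(2^n\kappa+M_0)c_0 .$$
Choose an integer $N\geq\max\{\kappa,\,2c_0,\,2^{n+1}c_1/m'\}$, and let $C\doteq2^NN$.

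For $0\leq j\leq N$, set $\rho_j=2^jNd$ and $x_j=|A'\setminus K_{\rho_j}(A')|/\rho_j$. Summing the inequalities (\ref{lay}), we obtain
$$nx_0+n\sum_{j=1}^N\Big(x_j-{x_{j-1}\over2}\Big)~\leq~\kappa .$$
Hence $\sum_jx_j\leq\kappa$. We can thus choose $\rho\in[Nd,Cd]$ so that $K\doteq K_\rho(A')$ satisfies
$$v\doteq|A'\setminus K|~\leq~\kappa\rho/N~\leq~Cd.$$

{\bf 2.} By (\ref{def}) and Lemma~\ref{l:peel}, the set $A'$ can be steered to $K^a$ in time
$$a\doteq\Psi(q)\,v/m~\leq~c_0\rho/N~\leq~\rho/2,$$
with effort $m+O(d^{1-1/n})$. If $v=0$, this stage is omitted.
\v
{\bf 3.} By (\ref{grow}) and (\ref{loss}), for $t\leq\rho$ we have
$$|K^t\setminus\Omega(a+)|~\leq~2^n\kappa t+d+M_0a .$$
For $t=a$, the right hand side is at most $c_1\rho/N\leq2^{-n-1}m'\rho$. Hence (\ref{catch}) holds on $[a,\rho]$, with $r=\rho$, with $m'$ in place of $m$, and with $\Lambda=O(d)$. By Lemma~\ref{l:catch}, $K^a$ can be steered to $\Omega(\rho-)$ with effort $M_0+m'+O(d^{1-1/n})$. If $d_0$ is small, both efforts are less than $M$. \endproof

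By (\ref{loss}), a motion which reaches $B$ in time $\rho$ has volume at most $|B|+M\rho$ along the way. In particular, if $A'$ can be steered to $A$ in time $\rho<T$, we can follow any strategy for $A$ with delay $\rho$. Using (\ref{loss}) again for the terminal cost, we obtain
\bel{delay}
\T_M(A')\leq\T_M(A)+\rho,\qquad V_M(A')\leq V_M(A)+M\rho+\gamma\rho\,(|A|+M\rho).
\eeq

In what follows, $\Phi_M$ stands for either $V_M$ or $\T_M$, and
$$\Phi_{M-}(A)\doteq\inf_{M_0<M}\Phi_{M_0}(A).$$
By monotonicity, for a given $A$ one has $\Phi_{M-}(A)=\Phi_M(A)$ for all but countably many $M$.

\begin{theorem}\label{t:cont}
Let $A_k,A$ be bounded sets of finite perimeter with $|A_k\,\Delta\,A|\to0$, and let
$$\delta\doteq\limsup_{k\to\infty}P(A_k)-P(A).$$
Assume that $\delta<P_*$, or else that $\delta=P_*$ and the sets $A_k$ lie in a fixed ball. Then
\bel{sand}
\Phi_M(A)~\leq~\liminf_{k\to\infty}\Phi_M(A_k)~\leq~\limsup_{k\to\infty}\Phi_M(A_k)~\leq~\Phi_{M-}(A).
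\eeq
If in addition $P(A)<M$, then $\Phi_M(A_k)\to\Phi_M(A)$.
\end{theorem}

{\bf Proof.} {\bf 1.} The first inequality follows from Lemma~\ref{l:comp}. Assume $\delta<P_*$, fix $\delta'\in\,]\delta,P_*[$, and set $d_k=|A_k\,\Delta\,A|+1/k$. For any fixed $C$ and all large $k$, condition (\ref{def}) holds for $A_k,d_k,\delta'$. Otherwise there would be a subsequence of sets $F_k\to A$ with $\liminf P(F_k)<P(A)$, which is impossible.

Let $\Omega$ be an $M_0$-admissible motion starting from $A$, with $M_0<M$. By Proposition~\ref{p:tr}, $A_k$ can be steered to $\Omega(\rho_k-)$ in a time $\rho_k\to0$. From then on we follow $\Omega$. The running cost of the initial stage tends to zero, and the terminal set is unchanged. This proves (\ref{sand}).

If $P(A)<M$, we take instead $\Omega(t)\equiv A$ and $M_0=P(A)$. Convergence then follows from (\ref{delay}).
\v
{\bf 2.} Now let $\delta=P_*$, with the sets $A_k$ in a fixed ball. Choose a subsequence along which $\Phi_M(A_k)$ tends to its upper limit, $\sum_k|A_k\,\Delta\,A|<\infty$, and the measures $|D{\bf 1}_{A_k}|$ converge weakly. Their limit has the form $|D{\bf 1}_A|+\lambda$, where $\lambda\geq0$ has total mass $\lim P(A_k)-P(A)\leq P_*$. If $\lambda=0$, step {\bf 1} applies.

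Otherwise, let $B_s$ be the ball of radius $s$ around a fixed point in the support of $\lambda$. For a.e.~$s$, the sphere $\partial B_s$ is negligible for all these measures, and the traces of ${\bf 1}_{A_k}$ on it converge to the trace of ${\bf 1}_A$. Therefore
$$\lim_kP(A_k\cup B_s)-P(A\cup B_s)~=~\lambda(\R^n\setminus B_s)~<~P_* .$$
For $0<M_0<M_1<M$, step {\bf 1} gives
$$\lim_k\Phi_M(A_k)~\leq~\limsup_k\Phi_M(A_k\cup B_s)~\leq~\Phi_{M_1}(A\cup B_s).$$
As $s\to0$, the sets $A\cup B_s$ converge to $A$ with no loss of perimeter. By step {\bf 1} again, the upper limit of the right hand side is at most $\Phi_{M_0}(A)$. This proves (\ref{sand}).

If $P(A)<M$, then $P(A\cup B_s)<M$ for small $s$. By the last part of step {\bf 1}, the same argument then works with $M_0=M_1=M$. \endproof

\begin{theorem}\label{t:lip}
If $\kappa<M$, then $V_M$ and $\T_M$ are Lipschitz continuous on $\F_\kappa$.
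\end{theorem}

{\bf Proof.} Let $A,A'\in\F_\kappa$ and $d=|A'\setminus A|$. If $d=0$, then $\Phi_M(A')\leq\Phi_M(A)$. For small $d>0$ we use Proposition~\ref{p:tr}, with $M_0=\delta=\kappa$ and $\Omega(t)\equiv A$. Since volumes are bounded on $\F_\kappa$, (\ref{delay}) gives $\Phi_M(A')\leq\Phi_M(A)+C'd$, with $C'$ independent of $A,A'$. For the remaining values of $d$, it suffices to note that $\Phi_M$ is bounded on $\F_\kappa$, by (\ref{old}) and by $V_M(A)\leq(1+\gamma T)|A|$. \endproof

For $\T_M$ this range is optimal: by (\ref{bar}), a ball with perimeter $M$ cannot be eradicated. We have not been able to remove the countable exceptional set left by (\ref{sand}), and state this as a conjecture.

\begin{conjecture}
For every bounded set $A$ of finite perimeter, the map $M\mapsto V_M(A)$ is continuous on $]0,+\infty[$.
\end{conjecture}

\section{Counterexamples}
\label{s6}

We now show that the constants found above cannot be improved. Given $\kappa>0$, let $D_N$ be a union of $N$ disjoint closed balls with the same radius $r$ and total perimeter $\kappa$. Thus
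$$Nn\omega r^{n-1}=\kappa,\qquad\qquad|D_N|={\kappa r\over n}\to0\quad\hbox{as}~N\to\infty .$$
These are the sets used in \cite{BCM} for $n=2$, and part (iii) below extends Proposition~3.1 of that paper. The critical case (ii) depends on a logarithmic correction, due to the time that each ball spends partly removed.

\begin{proposition}\label{p:ex}
\begin{itemize}
\item[(i)] If $\kappa<P_*$ and the balls are sufficiently far apart, then $\T_M(D_N)\geq\Psi(\kappa/P_*)\,|D_N|/M$.
\item[(ii)] If $\kappa=P_*$ and the distances between the balls exceed $2T$, then $V_M(D_N)\geq c\log N-C$, with $c,C>0$ independent of $N$.
\item[(iii)] If $\kappa>P_*$, then for every $\ell>0$ there is a uniformly bounded sequence of sets $D_N$, $N=k^n$, with $V_M(D_N)\geq\ell$ for all large $k$.
\end{itemize}
In case (ii), and in case (iii) with $\ell$ large, one also has $\T_M(D_N)=+\infty$ for all large $N$.
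\end{proposition}

{\bf Proof.} {\bf 1.} Let $\Omega$ be an $M$-admissible motion starting from $D_N$. We consider only times at which the freely expanding balls $B_i^t$ are disjoint. Define
$$x_i(t)\doteq{|\Omega(t)\cap B_i^t|\over\omega(r+t)^n}\in[0,1],\qquad S\doteq\sum_{i=1}^Nx_i,\qquad z(t)\doteq{M\over(n-1)\,\omega\,(r+t)^{n-1}}\,.$$
Then $S(0+)=N$ and $z(0)=NP_*/\kappa$. By (\ref{cone}), the motions $\Omega(t)\cap B_i^t$ have total effort at most $M$. Applying (\ref{bal}) and the isoperimetric inequality to each of them, we find that $G\doteq S-z$ satisfies
\bel{G}
G'~\geq~{n\over r+t}\sum_i\bigl(x_i^{1-1/n}-x_i\bigr)~\geq~{c_n\over r+t}\,{\rm dist}(S,\mathbb Z)~\geq~0
\eeq
in the sense of distributions, with $c_n>0$. The second inequality holds because the concave function $x^{1-1/n}-x$ dominates a positive multiple of $\min\{x,1-x\}$. In particular,
\bel{S}
S(t)~\geq~N\left[1-{P_*\over\kappa}+{P_*\over\kappa}\Big({r\over r+t}\Big)^{n-1}\right].
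\eeq

{\bf 2.} If $q\doteq\kappa/P_*<1$, the right hand side of (\ref{S}) is positive for $t<r\,g(q)=\Psi(q)|D_N|/M$. This proves (i), provided that the distances between the balls exceed $2r\,g(q)$.
\v
{\bf 3.} Let $\kappa=P_*$, so that $z(0)=N$ and $G(0+)=0$. Fix an integer $j_0\geq M/((n-1)\omega T^{n-1})$. For $j_0\leq j<N$, the time interval where $j<z(t)<j+1$ is contained in $]0,T[$. Call $\Delta_j$ the increment of $G$ on this interval. Since $dz/z=-(n-1)\,dt/(r+t)$, (\ref{G}) gives
$$\Delta_j~\geq~{c_n\over(n-1)(j+1)}\int_j^{j+1}{\rm dist}(z+G,\mathbb Z)\,dz~\geq~{c_n\over(n-1)(j+1)}\Big({1\over4}-\Delta_j\Big).$$
Indeed, the integral would equal $1/4$ if $G$ were constant. Hence $\Delta_j\geq c'/(j+1)$, with $c'>0$ depending only on $n$. Summing over $j$, we obtain
$$|\Omega(T-)|~\geq~\omega T^nG(T-)~\geq~c\log N-C .$$
This proves (ii).
\v
{\bf 4.} Let $\kappa>P_*$. We can assume that $\ell$ is so large that (\ref{bar}) applies. Place the $N=k^n$ centers on a grid with mesh $R/k$, inside a cube of side $R$. Since $r=o(1/k)$, for large $k$ the time $t_k\doteq R/(3k)-r$ lies in $]0,T[$, and the expanding balls are still disjoint at that time. By (\ref{S}),
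$$|\Omega(t_k+)|~\geq~\Big(1-{P_*\over\kappa}\Big)\,\omega\,\Big({R\over3}\Big)^n .$$
We choose $R$ so that the right hand side equals $\ell$. Then (\ref{bar}) proves (iii).

Finally, an eradicating motion could be prolonged by the empty set for all later times. For large $N$ this contradicts (\ref{bar}) and the volume bounds in steps {\bf 3} and {\bf 4}. \endproof

\begin{corollary}
Let $n\geq2$ and $M>0$.
\begin{itemize}
\item[(i)] The formula (\ref{main}) holds for every $0<\kappa<P_*$.
\item[(ii)] Each of the functions $V_M,\T_M$, restricted to $\F_\kappa$, is continuous at the empty set if and only if $\kappa<P_*$. It tends to zero along every uniformly bounded sequence in $\F_\kappa$ with vanishing volume if and only if $\kappa\leq P_*$.
\item[(iii)] For every bounded set $A$ of finite perimeter, there exist $A_k\to A$ with $P(A_k)=P(A)+P_*$ and $V_M(A_k)\to+\infty$. For every $\delta>P_*$, there exist uniformly bounded sets $A_k\to A$ with $P(A_k)=P(A)+\delta$ and $\liminf V_M(A_k)>V_{M-}(A)$.
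\end{itemize}
\end{corollary}

{\bf Proof.} Fix $m$ with $(n-1)\kappa/n<m<M$. Then (\ref{Tb}) applies to all $A\in\F_\kappa$ of sufficiently small volume. Letting $m\to M$, we obtain the upper bound in (\ref{main}). The lower bound is Proposition~\ref{p:ex}(i).

Part (ii) follows from Theorem~\ref{t:cont} with $A=\emptyset$, together with Proposition~\ref{p:ex}(ii)--(iii).

For (iii), take the sets $A\cup D_N$, with $D_N$ at positive distance from $A$, and use $V_M(A\cup D_N)\geq V_M(D_N)$. Note that $V_{M-}(A)$ is finite, since a ball containing $A$ expands with no effort. \endproof

\section{Appendix: the time needed to remove the layers}

{\small
We prove that (\ref{sum}) and (\ref{rec}) imply (\ref{tj}). The indices with $v_j=0$ can be discarded. Consider consecutive intervals $I_j$ of length $(n-1)v_j/(mr_j)$, covering $[0,\sigma_*]$. By (\ref{sum}) we have $\sigma_*\leq q$. Define the nondecreasing function $r(\sigma)=r_j$ for $\sigma\in I_j$. The times $t_j$ are the values, at the endpoints of these intervals, of the solution to
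\bel{ode}
{dt\over d\sigma}={r\over n-1}\Big(1+{t\over r}\Big)^n,\qquad\qquad t(0)=0 .
\eeq
Set
$$\bar r(\sigma)\doteq{1\over\sigma}\int_0^\sigma r(s)\,ds~\leq~r(\sigma),\qquad\qquad y(\sigma)\doteq\bar r(\sigma)\,g(\sigma).$$
Since $(n-1)g'=(1+g)^n$ and $\Psi\geq1$, for a.e.~$\sigma$ we have
$$(n-1)\,y'~=~(r-\bar r)\,\Psi(\sigma)+\bar r\Big(1+{y\over\bar r}\Big)^n~\geq~r\Big(1+{y\over r}\Big)^n .$$
The last step uses the following bound, where $x=y/s\geq0$:
$${\partial\over\partial s}\left[s\Big(1+{y\over s}\Big)^n\right]=(1+x)^{n-1}\bigl(1-(n-1)x\bigr)~\leq~1 .$$
Hence $y$ is a supersolution of (\ref{ode}). The solution therefore exists on $[0,\sigma_*]$ and satisfies $t\leq y$. At the right endpoint of $I_j$ this gives $t_{j+1}\leq r_j\,g(q)$. Finally,
$$t_N~\leq~\bar r(\sigma_*)\,g(\sigma_*)~=~{\Psi(\sigma_*)\over m}\sum_jv_j~\leq~{\Psi(q)\over m}\sum_jv_j .$$
}

\end{document}
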